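\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\Rext}{R_{\mathrm{ext}}}
\newcommand{\Rint}{R_{\mathrm{int}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Summing CUE random matrices:\\ an elementary proof of the master equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jarosz described the large-size densities of the eigenvalues and singular values of a weighted sum of independent CUE matrices by two master equations. We give a short, self-contained proof of both, for any fixed number $L\ge2$ of fixed non-zero complex weights. Convergence holds almost surely as well as in the mean. The proof bounds the mean of a regularized determinant and the mean of its reciprocal. The two bounds match, and the second is strong enough to remove the regulator. It needs no free probability, concentration of measure, local law or least singular value theorem. It also identifies the correct solution of each equation and gives the radii of the spectral ring.
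\end{abstract}

\section{Introduction}

\subsection{Model}

\subsubsection{Definition and thermodynamic limit}

Let $\bU_1,\dots,\bU_L$ be independent $N\times N$ CUE (Haar unitary) matrices, and put
\[
\bS=w_1\bU_1+\dots+w_L\bU_L .
\]
The number $L\ge2$ and the complex weights $w_l$ stay fixed as $N\to\infty$. Terms of weight zero are discarded, so all $w_l\neq0$. Almost sure statements hold for any coupling of the different sizes $N$.

\subsubsection{Densities of the eigenvalues and singular values}

Let $\mu_N$ and $\nu_N$ be the empirical eigenvalue distributions of $\bS$ and $\bS^\dagger\bS$. The mean densities studied in~\cite{J} are those of $\E\mu_N$ and $\E\nu_N$. Both measures can be read off from
\[
V_N(z,\eta)=\frac1N\log\det\big((z-\bS)^\dagger(z-\bS)+\eta^2\big).
\]
The same function gives the non-holomorphic Green function and the order parameter of~\cite{J},
\begin{equation}\label{eq:GC}
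G_{\bS}=\lim_{\eta\downarrow0}\lim_{N\to\infty}\partial_z\E V_N,
\qquad
C_{\bS}=\lim_{\eta\downarrow0}\lim_{N\to\infty}\big(\tfrac12\partial_\eta\E V_N\big)^2 .
\end{equation}
The eigenvalues themselves require the opposite order of limits, since $\mu_N=\frac1{4\pi}\Delta V_N(\cdot,0)$. This is the main difficulty. We treat both orders.

\subsection{Motivation}

\subsubsection{Earlier derivations}

The main result of Jarosz~\cite{J} is the pair of master equations \eqref{eq:master1} and \eqref{eq:master2} below. The first is derived there from the quaternion addition law of free probability, leaving the order of limits aside. The second is deduced from the first through a relation stated there as a conjecture. Equal weights had been treated in~\cite{HL,GJ}.

The established rigorous route has several stages. Asymptotic freeness and the Haagerup--Larsen theorem~\cite{HL} identify the candidate limit as a Brown measure. Convergence to it is a case of the single ring theorem of Guionnet, Krishnapur and Zeitouni~\cite{GKZ} and its refinements~\cite{BD,BES}. These combine concentration on the unitary group, resolvent estimates at polynomially small distance from the real axis, and the least singular value bound of Rudelson and Vershynin~\cite{RV}. The closest result is that of Basak and Dembo~\cite{BD}, who prove convergence in probability for equal weights. These works also cover models which we do not, such as orthogonal matrices. Our aim is to show that for $\bS$ all these stages can be replaced by two elementary inequalities.

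\subsubsection{Origin of the method}

Fyodorov and Khoruzhenko~\cite{FK} computed moments of the characteristic polynomial, and the mean inverse regularized determinant, for a fixed matrix times a CUE matrix. They noticed that the second moment reproduces the Haagerup--Larsen measure, and asked when the logarithm and the average may be interchanged. Our Lemma~\ref{lem:upper} is a version of their second moment computation for several matrices, with the same use of Euler's integral. For matrices with independent entries, Han and Song~\cite{HS} recently justified the interchange by a fourth moment bound and concentration.

Here the interchange comes from Lemma~\ref{lem:lower}, in which the Poisson kernel removes the summands one at a time. The passage from determinants to eigenvalues is the standard one going back to Girko; see~\cite{BC}.

\subsection{Plan of the paper}

\begin{description}
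\item[Section~\ref{s:det}] shows that the limiting determinant is the maximum of an explicit function, and finds the maximizer.
\item[Section~\ref{s:eig}] deduces the master equation for the eigenvalues (Theorem~\ref{thm:eig}).
\item[Section~\ref{s:sv}] deduces the master equation for the singular values (Theorem~\ref{thm:sv}).
\item[Section~\ref{s:end}] gives a summary and says what is not covered.
\end{description}

\section{The determinant of a sum of CUE matrices}\label{s:det}

Fix $n\ge2$ and $a_1,\dots,a_n>0$, and let the $\bU_l$ be independent CUE matrices. For $\eta\ge0$ put
\[
\bX=\sum_{l=1}^n a_l\bU_l,\qquad D(\eta)=\det(\bX^\dagger\bX+\eta^2).
\]
We shall prove that $D(\eta)^{1/N}$ tends to
\[
F(\eta)=F(\eta;a_1,\dots,a_n)=\sup_{c\in[0,\infty)^n}f(\eta,c),
\qquad
f(\eta,c)=\frac{\big(\eta+\sum_l a_lc_l\big)^2}{\prod_l(1+c_l^2)} .
\]
In the variables $p_l=c_l^2/(1+c_l^2)$, the function $\sqrt f$ becomes
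\[
h(p)=\eta\prod_m\sqrt{1-p_m}+\sum_l a_l\sqrt{p_l}\prod_{m\ne l}\sqrt{1-p_m}.
\]
This is continuous on the cube $[0,1]^n$ and linear in $(\eta,a)$. Hence $\sqrt F=\max h$ is continuous in $(\eta,a)$. Also $\sqrt F\ge\max_l a_l$.

\subsection{Two moment bounds}

\subsubsection{The determinant}

\begin{lemma}\label{lem:upper}
For $\eta\ge0$, we have $\E D(\eta)\le(N+1)^nF(\eta)^N$.
\end{lemma}

\begin{proof}
Expansion in principal minors and the Cauchy--Binet formula give
\[
D(\eta)=\sum_{|I|=|J|}\eta^{2(N-|I|)}\,|\det\bX_{IJ}|^2 ,
\]
where $I,J\subset\{1,\dots,N\}$ are sets of rows and columns. By multilinearity and Laplace expansion,
\[
\det\bX_{IJ}=\sum\pm\prod_l a_l^{k_l}\det(\bU_l)_{I_lJ_l}.
\]
This sum runs over the ordered partitions $I=\bigsqcup_l I_l$, $J=\bigsqcup_l J_l$ with $|I_l|=|J_l|=:k_l\ge0$.

Distinct minors of a CUE matrix are orthogonal in $L^2$, because its law is unchanged when a row or column is multiplied by a phase. A minor of size $k$ has mean square modulus $\binom Nk^{-1}$, because the squared moduli of the minors in $k$ given columns are identically distributed and sum to one. Counting the partitions, we get
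\[
\E D(\eta)=\sum_{j+k_1+\dots+k_n=N}\binom{N}{j,k_1,\dots,k_n}^2\eta^{2j}\prod_l a_l^{2k_l}\binom N{k_l}^{-1}.
\]
Insert Euler's integral $\binom Nk^{-1}=(N+1)\int_0^1p^k(1-p)^{N-k}\,\dd p$, whose integrand equals $c^{2k}(1+c^2)^{-N}$:
\[
\E D(\eta)=(N+1)^n\int_{[0,1]^n}\sum_{j,k}\bigg[\binom{N}{j,k_1,\dots,k_n}\eta^{j}\prod_l(a_lc_l)^{k_l}\bigg]^2\prod_l\frac{\dd p_l}{(1+c_l^2)^N}.
\]
A sum of squares of non-negative numbers is at most the square of their sum. By the multinomial theorem, the integrand is therefore at most $f(\eta,c)^N\le F(\eta)^N$.
\end{proof}

\subsubsection{The inverse determinant}

\begin{lemma}\label{lem:lower}
Let $c\in[0,\infty)^n$ with $c_1>0$. There is $K=K(a,c)$ such that, for all $N$ and all $\eta>0$,
\[
\E\big[D(\eta)^{-1}\big]\le K\,(1+a_1/\eta)\,f(\eta,c)^{-N}.
\]
\end{lemma}

\begin{proof}
For a positive definite matrix $\bA$, polar coordinates give
\[
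\frac1{\det\bA}=\pi^{-N}\int_{\mathbb C^N}e^{-x^\dagger\bA x}\,\dd x=\E_v\,(v^\dagger\bA v)^{-N},
\]
where $v$ is uniform on the unit sphere of $\mathbb C^N$. For fixed $v$, the vectors $u_l=\bU_lv$ are independent and uniform on this sphere. Thus
\begin{equation}\label{eq:vectors}
\E\big[D(\eta)^{-1}\big]=\E\big(\eta^2+\|a_1u_1+\dots+a_nu_n\|^2\big)^{-N}.
\end{equation}
We claim that one summand can be removed by increasing the regulator. Namely, for a uniform unit vector $u$, a fixed $y\in\mathbb C^N$, and numbers $a,\eta>0$, $t\ge0$,
\begin{equation}\label{eq:step}
\E\big(\eta^2+\|y+au\|^2\big)^{-N}\le\Big(1+\frac a\eta\Big)\bigg(\frac{1+t^2}{(\eta+at)^2+\|y\|^2}\bigg)^N.
\end{equation}

Write $y=re$ with $r\ge0$ and $\|e\|=1$. Let $\alpha\ge\beta$ be the singular values of the matrix $\left(\begin{smallmatrix}\eta&a\\ r&0\end{smallmatrix}\right)$. Then $\alpha^2+\beta^2=\eta^2+a^2+r^2$ and $\alpha\beta=ar$, so
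\[
\eta^2+\|y+au\|^2=\|\alpha u+\beta e\|^2,\qquad(\alpha-\beta)^2=\eta^2+(a-r)^2\ge\eta^2 .
\]
Applying the matrix to the vectors $(0,1)$ and $(1,t)$ shows that
\[
\beta\le a,\qquad\alpha^2(1+t^2)\ge(\eta+at)^2+r^2 .
\]
The Poisson kernel of the unit ball of $\mathbb R^{2N}$ has total mass one. That is, $\E\|u-x\|^{-2N}=(1-\|x\|^2)^{-1}$ for $\|x\|<1$. The left side of \eqref{eq:step} therefore equals
\[
\frac{\alpha^{-2N}}{1-\beta^2/\alpha^2}\le\Big(1+\frac{\beta}{\alpha-\beta}\Big)\alpha^{-2N}\le\Big(1+\frac a\eta\Big)\alpha^{-2N},
\]
and \eqref{eq:step} follows.

Now integrate out $u_1,\dots,u_n$ in \eqref{eq:vectors} in this order, using $t=c_l$ at step $l$. That step raises the regulator by $a_lc_l$, so the $N$th powers combine to $f(\eta,c)^{-N}$. The first prefactor is $1+a_1/\eta$. After the first step the regulator is at least $a_1c_1$, so the other prefactors have product at most $K=\prod_{l\ge2}\big(1+a_l/(a_1c_1)\big)$.
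\end{proof}

\subsection{The large-size limit}

\begin{proposition}\label{prop:det}
For each $\eta\ge0$, including $\eta=0$, we have $D(\eta)^{1/N}\to F(\eta)$ almost surely.
\end{proposition}

\begin{proof}
By Markov's inequality and the Borel--Cantelli lemma, any non-negative random variables $Z_N$ almost surely satisfy $Z_N\le N^2\,\E Z_N$ for all large $N$. So Lemma~\ref{lem:upper} gives $\limsup D(\eta)^{1/N}\le F(\eta)$ for $\eta\ge0$. Lemma~\ref{lem:lower}, applied to a maximizing sequence of vectors $c$, gives $\liminf D(\eta)^{1/N}\ge F(\eta)$ for $\eta>0$.

It remains to bound $D(0)$ from below. Fix $0<q<1$. By continuity of $F$, choose $\delta>0$ and $c$ with $c_1>0$ such that $f(0,c)>qF(\delta)$. Since $D$ is a polynomial in $\eta^2$ with non-negative coefficients,
\begin{equation}\label{eq:remove}
D(0)\ge D(q^N)-\delta^{-2}q^{2N}D(\delta)\qquad\text{once }q^N\le\delta .
\end{equation}
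Use Lemma~\ref{lem:lower} at $\eta=q^N$, with $f(q^N,c)\ge f(0,c)$, and Lemma~\ref{lem:upper} at $\eta=\delta$. Almost surely,
\[
\liminf D(q^N)^{1/N}\ge qf(0,c)>q^2F(\delta)\ge\limsup\big(\delta^{-2}q^{2N}D(\delta)\big)^{1/N}.
\]
The subtracted term in \eqref{eq:remove} is thus exponentially smaller than the first. Hence $\liminf D(0)^{1/N}\ge qf(0,c)\ge q^2F(0)$. Let $q\uparrow1$ along a sequence.
\end{proof}

\subsection{The maximizer}

What remains is calculus. Call the weight $a_k$ \emph{dominant} if $\eta=0$ and $a_k^2\ge\sum_{l\ne k}a_l^2$.

\begin{lemma}\label{lem:max}
Assume $\eta>0$ or $n\ge3$. Then $h$ has a unique maximizer $p$ in $[0,1]^n$. Put $C=\prod_l(1-p_l)/F$.
\begin{enumerate}
\item[(i)] If $a_k$ is dominant, then $p_k=1$, the other $p_l$ vanish, and $C=0$.
\item[(ii)] If no weight is dominant, then $(p,C)$ is the only real solution of
\begin{equation}\label{eq:system}
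p_l(1-p_l)=Ca_l^2\quad(1\le l\le n),\qquad\eta\sqrt C+\sum_lp_l=1,\qquad C>0 .
\end{equation}
All $p_l$ are at most $1/2$, except possibly that of the largest weight.
\item[(iii)] The pair $(p,C)$ is continuous in $(\eta,a)$, and
\[
\tfrac12a_l\,\partial_{a_l}\log F=p_l,\qquad\tfrac12\partial_\eta\log F=\sqrt C .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_1$ be a largest weight, and write $\tau^2=\sum_{l\ge2}a_l^2$ and $c'=(c_2,\dots,c_n)$. On the face $p_l=1$ we have $h\le a_l$. For finite $c'$, the Cauchy--Schwarz inequality shows that the maximum of $h^2$ over $p_1$ is
\[
g(c')=\frac{a_1^2+\big(\eta+\sum_{l\ge2}a_lc_l\big)^2}{\prod_{l\ge2}(1+c_l^2)} .
\]

(i) Here $n\ge3$, and $a_l<\tau\le a_1$ for $l\ge2$. For $c'\ne0$,
\[
g(c')<\frac{a_1^2+\tau^2\|c'\|^2}{1+\|c'\|^2}\le a_1^2 .
\]
The strictness comes from the numerator if $c'$ has just one non-zero entry, and from the denominator otherwise. At $c'=0$ we have $h=a_1\sqrt{p_1}$. So the only maximizer is $(1,0,\dots,0)$.

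(ii) If $\eta>0$, then $g(0)>a_1^2$. If $\eta=0$, then $\tau>a_1$, and $c_l=ta_l$ gives $g=a_1^2+t^2\tau^2(\tau^2-a_1^2)+O(t^4)$. In both cases $F>a_1^2$, so every maximizer has all $c_l$ finite. Put $T=\eta+\sum_la_lc_l$ there, so that $C=T^{-2}$. The derivative
\[
\tfrac12\partial_{c_l}\log f=\frac{a_l}T-\frac{c_l}{1+c_l^2}
\]
is positive at $c_l=0$, so it must vanish at a maximizer. This gives $p_l(1-p_l)=Ca_l^2$ and $p_l=a_lc_l/T$, hence \eqref{eq:system}.

For uniqueness, take any real solution of \eqref{eq:system}. All $p_l$ lie in $(0,1)$. If $p_l>1/2$ for some $l\ge2$, then $p_1<1-p_l<1/2$, which forces $a_1<a_l$, a contradiction. So for $l\ge2$ the number $p_l$ is the smaller root of its quadratic equation, and $c_l=\sqrt{p_l/(1-p_l)}$ is a strictly increasing function of $C$. Also $p_l=\sqrt C\,a_lc_l=Ca_l^2(1+c_l^2)$. Substituting $s=1-p_1=\eta\sqrt C+\sum_{l\ge2}p_l$ into $a_1^2=(s-s^2)/C$ gives
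\[
a_1^2=\tau^2-\eta^2+\frac\eta{\sqrt C}-2\eta\sum_{l\ge2}a_lc_l-2\sum_{2\le l<m}a_la_mc_lc_m .
\]
The right side is strictly decreasing in $C$, because $\eta>0$ or $n\ge3$. This determines $C$, and then $p$.

(iii) By compactness, the unique maximizer is continuous in the parameters. A difference quotient of $\sqrt F=\max h$ in one parameter lies between the coefficients of that parameter in $h$ at the two maximizers. So the derivative is the coefficient at $p$. For $\eta$, the coefficient is $\sqrt{CF}$. For $a_l$, it is $p_l\sqrt F/a_l$: this is immediate in case (i), and follows from $p_l=a_lc_l/T$ in case (ii).
\end{proof}

\section{Summing CUE matrices: the eigenvalues}\label{s:eig}

\subsection{The master equation}

Define the radii
\[
\Rext=\Big(\sum_{l=1}^L|w_l|^2\Big)^{1/2},\qquad\Rint=\Big(\max\big\{0,\;2\max_l|w_l|^2-\Rext^2\big\}\Big)^{1/2}.
\]

\begin{theorem}\label{thm:eig}
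Fix $L\ge2$ and non-zero complex weights. Almost surely $\mu_N$ converges weakly to a deterministic, rotationally symmetric probability measure $\mu$, and so does $\E\mu_N$. For $R>0$ put $M(R)=\mu\{|z|\le R\}-1$.

Then $M=-1$ for $R\le\Rint$, and $M=0$ for $R\ge\Rext$. For $\Rint<R<\Rext$, $M$ is the only number in $(-1,0)$ which satisfies
\begin{equation}\label{eq:master1}
L+2M=\sum_{l=1}^Ls_l\sqrt{1+4|w_l|^2\,\frac{M(M+1)}{R^2}}
\end{equation}
with real square roots and some signs $s_l=\pm1$. Only the largest weight can need a minus sign. Moreover, for $|z|=R>0$ the limits \eqref{eq:GC} exist, and
\begin{equation}\label{eq:GCvalue}
zG_{\bS}-1=M,\qquad C_{\bS}=-\frac{M(M+1)}{R^2}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the point $z$ is one more weight.} Let $\bU_0$ be a further independent CUE matrix. Then $\bU_0,\bU_0\bU_1,\dots,\bU_0\bU_L$ are independent CUE matrices, and phases can be absorbed into them. So for $z\ne0$ the matrix $\bU_0(z-\bS)$ has the law of $\bX$ with the $L+1\ge3$ weights $a_0=|z|$ and $a_l=|w_l|$. Proposition~\ref{prop:det} gives, for each $z\ne0$ and $\eta\ge0$,
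\begin{equation}\label{eq:V}
V_N(z,\eta)\to V(|z|,\eta):=\log F(\eta;|z|,|w_1|,\dots,|w_L|)\qquad\text{almost surely.}
\end{equation}

\emph{Step 2: convergence.} By Fubini's theorem, almost surely \eqref{eq:V} holds at $\eta=0$ for almost every $z$. The function $V_N(\cdot,0)$ is an average of functions $\log|z-\lambda|^2$ with $|\lambda|\le\sum_l|w_l|$. It is therefore bounded in $L^2$ of every disk, uniformly in $N$, and the convergence holds in $L^1_{\mathrm{loc}}$. Taking Laplacians,
\[
\mu_N=\frac1{4\pi}\Delta V_N(\cdot,0)\to\mu:=\frac1{4\pi}\Delta V(|\cdot|,0)
\]
as distributions. The $\mu_N$ are probability measures on a fixed disk, so the convergence is weak. Bounded convergence gives $\E\mu_N\to\mu$.

\emph{Step 3: the equation.} By Lemma~\ref{lem:max}(iii), $V$ is continuously differentiable in $R>0$. Gauss's law for a radial potential gives
\begin{equation}\label{eq:gauss}
1+M(R)=\tfrac12R\,\partial_RV(R,0)=p_0 .
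\end{equation}
The weight $a_0=R$ is dominant exactly when $R\ge\Rext$, and then $p_0=1$. Another weight is dominant exactly when $R\le\Rint$, and then $p_0=0$. In between, \eqref{eq:system} with $\eta=0$ reads
\[
C=-\frac{M(M+1)}{R^2}>0,\qquad1-2p_l=s_l\sqrt{1-4|w_l|^2C}\quad(1\le l\le L),\qquad M=-\sum_{l=1}^Lp_l .
\]
Summing the middle equations gives \eqref{eq:master1}. Conversely, a solution $M\in(-1,0)$ of \eqref{eq:master1} with real square roots defines a real solution of \eqref{eq:system} through these formulas. So uniqueness and the rule for the signs follow from Lemma~\ref{lem:max}(ii).

\emph{Step 4: the other order of limits.} On compact subsets of $\{\eta>0\}$, the function $V_N$ and its derivatives up to second order are bounded uniformly in $N$ and $\bS$. Indeed, $\|\bS\|\le\sum_l|w_l|$, and the regularized matrix has inverse of norm at most $\eta^{-2}$. Hence \eqref{eq:V} implies that $\E V_N$ and its first derivatives converge there to $V$ and its first derivatives, for $z\neq0$. By Lemma~\ref{lem:max}(iii), $z\partial_z\E V_N\to p_0$ and $\frac12\partial_\eta\E V_N\to\sqrt C$. Both limits are continuous as $\eta\downarrow0$, which proves \eqref{eq:GCvalue}.
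\end{proof}

\begin{description}
\item[Remark 1:] The limit has a density, with radial part $\dd M/\dd R$. Indeed, $M$ is continuous, monotone and semialgebraic, hence absolutely continuous. There is no atom at the origin, since by \eqref{eq:gauss} it would make $V$ unbounded below.
\item[Remark 2:] The values of $\Rint$ and $\Rext$ are those conjectured for general $L$ in~\cite{J}. Step~1 also explains the symmetry between $z$ and the weights observed there. The auxiliary unknowns $M_l$ of~\cite{J} are our $-p_l$.
\end{description}

\subsection{Examples}

The special cases worked out in~\cite{J} need no further probabilistic input. We give two.

\subsubsection{Example 1: Equal weights}

If all $|w_l|=w$, uniqueness gives $p_1=\dots=p_L=-M/L$. For $0<R<\Rext$, the equation $p_0(1-p_0)/R^2=p_1(1-p_1)/w^2$ then yields
\[
M=-\frac{\Rext^2-R^2}{\Rext^2-R^2/L},
\]
in agreement with~\cite{HL,GJ,J,BD}.

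\subsubsection{Example 2: Small weights. A central limit theorem}

After $N\to\infty$, let $\max_l|w_l|\to0$ and $\sum_l|w_l|^2\to\sigma^2\in(0,\infty)$. Fix $0<R<\sigma$. Eventually $R$ is the largest weight and is not dominant. Then $C\le1/(4R^2)$, and $p_l\le2C|w_l|^2\to0$ uniformly in $l\ge1$. Thus
\[
1-p_0=\sum_{l\ge1}\frac{C|w_l|^2}{1-p_l}=C\big(\sigma^2+o(1)\big),\qquad p_0=\frac{CR^2}{1-p_0}\to\frac{R^2}{\sigma^2}.
\]
So $\mu$ tends to the uniform law on the disk of radius $\sigma$.

\section{Summing CUE matrices: the singular values}\label{s:sv}

\subsection{The master equation}

\begin{theorem}\label{thm:sv}
Fix $L\ge2$ and non-zero complex weights. Almost surely $\nu_N$ converges weakly to a deterministic probability measure $\nu$, and so does $\E\nu_N$. At every complex $z$ outside the support of $\nu$, the Green function $G(z)=\int(z-x)^{-1}\nu(\dd x)$ satisfies
\begin{equation}\label{eq:master2}
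L-2+2zG=\sum_{l=1}^Ls_l\sqrt{1+4|w_l|^2zG^2}
\end{equation}
for some signs $s_l=\pm1$. For $z<0$, $G(z)$ is the only negative number which satisfies \eqref{eq:master2} with real square roots and some signs. This determines $\nu$.
\end{theorem}

\begin{proof}
Take $a_l=|w_l|$. By Proposition~\ref{prop:det}, almost surely
\[
\int\log(x+\eta^2)\,\nu_N(\dd x)\to\log F(\eta)\qquad\text{for all rational }\eta>0 .
\]
The $\nu_N$ live on a fixed compact interval. Any subsequential limit $\nu$ thus satisfies $\int\log(x+\eta^2)\,\nu(\dd x)=\log F(\eta)$, for all $\eta>0$ by continuity. Differentiate in $\eta$ and use Lemma~\ref{lem:max}(iii). At $z=-\eta^2$ this gives $-\eta G=\sqrt C$. A compactly supported measure on $[0,\infty)$ is determined by its Green function on the negative axis. So the limit is unique and deterministic, and $\nu_N\to\nu$. Bounded convergence gives $\E\nu_N\to\nu$.

Since $C=-zG^2$ and $\eta\sqrt C=zG$, the system \eqref{eq:system} reads
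\[
1-2p_l=s_l\sqrt{1+4|w_l|^2zG^2},\qquad zG-1=-\sum_{l=1}^Lp_l .
\]
Summing gives \eqref{eq:master2} for $z<0$. Conversely, a negative solution $G$ with real square roots defines a real solution of \eqref{eq:system}, so it is unique.

Finally, multiply the differences of the two sides of \eqref{eq:master2} over all $2^L$ choices of signs. The product is even in each square root, so it is a polynomial in $z$ and $G(z)$. It vanishes for $z<0$, and hence on the whole complement of the support, which is connected. At each point one of the factors must vanish.
\end{proof}

\subsection{Example: Small weights}

Take the limit of Example~2, with $z=-\eta^2$ fixed. If $p_l>1/2$, then $\eta^2C\le(1-p_l)^2\le C|w_l|^2$, which is eventually impossible. Since $C\le\eta^{-2}$, all $p_l$ again tend to zero uniformly, and $\eta\sqrt C+\sigma^2C\to1$. So $G$ tends to the negative root of $\sigma^2zG^2-zG+1=0$, and $\nu$ tends to the Mar\v{c}enko--Pastur law on $[0,4\sigma^2]$.

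\section{Conclusions}\label{s:end}

\subsection{Summary}

Both master equations express the vanishing of the gradient of one rational function $f$. For the eigenvalues, $|z|$ is an extra weight and $\eta=0$. For the singular values, $\eta>0$.

All the information about random matrices is in Lemmas~\ref{lem:upper} and~\ref{lem:lower}, which rest on Euler's integral and the Poisson kernel. Small singular values need no separate study. Lemma~\ref{lem:lower} loses only a factor $\eta^{-1}$, whatever $N$ is, while the regulator enters the determinant through $\eta^2$.

\subsection{Further problems}

The proof uses Haar invariance throughout. It does not address the separate central limit theorem of~\cite{J} for non-CUE summands, or the conjecture made there about the finite-size profile at the edge. It would also be interesting to find an analogue of \eqref{eq:step} with matrix coefficients in place of the scalar weights.

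\end{document}
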